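\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\BG}{\mathcal{P}^{\mathcal{BG}(\Lambda)}}
\newcommand{\dW}[1]{d_{\mathrm{W},#1}}
\newcommand{\dgw}[1]{d_{\mathrm{GW},#1}}
\newcommand{\dcov}{d_{\mathrm{cov}}}
\newcommand{\me}{m^{(\eps)}}
\newcommand{\de}{d^{(\eps)}}
\newcommand{\dg}{d^{(\eps,\lambda)}}
\newcommand{\WT}{\mathbf{W}^{(\eps)}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\diam}{diam}
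\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Lipschitz Stability of the Wasserstein Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein Transform (WT) of Jin, M\'emoli, Smith and Wan replaces the distance between two data points by the Wasserstein distance between their $\eps$-neighborhoods. Its authors proved that it is $\frac12$-H\"older stable when both the original and the perturbed measure satisfy a Bishop-Gromov condition with exponent $\Lambda$. We prove that, for every $p\in[1,\infty]$, it is \emph{Lipschitz} stable from the $\ell^p$-Wasserstein distance to the $\ell^p$-Gromov-Wasserstein distance, with no condition on the perturbed measure. The Lipschitz constant is at most $98\,\Lambda\,2^{\Lambda/p}$, whatever the radius and the diameter, and this is optimal up to an absolute factor as $\Lambda\to\infty$. We also find the optimal pointwise modulus of continuity, and we raise the stability exponent of the Gaussian Transform from $\frac14$ to $1$. Finally, when the radii are chosen at random, any fixed number of iterations of WT is Lipschitz stable in expectation, up to logarithmic factors, for \emph{arbitrary} measures on a compact metric space.
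\end{abstract}

\tableofcontents

\section{Introduction}

A data set is never known exactly. It is a finite sample, its points are displaced by noise, and some of them are spurious. A denoising method can therefore be trusted only if small changes in its input produce small changes in its output.

The \emph{Wasserstein Transform} (WT) \cite{MSW,JMSW} denoises a data set by updating its distance function. Given a probability measure $\alpha$ on a metric space $X$, it represents a point $x$ by the \emph{local truncation} $\me_\alpha(x)$, the normalized restriction of $\alpha$ to the $\eps$-ball around $x$. The new distance $\de_\alpha(x,x')$ is the $\ell^1$-Wasserstein distance between $\me_\alpha(x)$ and $\me_\alpha(x')$. This is the instance called LT-WT. Mean shift (MS) and the Gaussian Transform (GT) are built from the means and the covariance matrices of the same local measures.

The robustness of these three methods rests on the following result of Jin, M\'emoli, Smith and Wan \cite[Theorem 36]{JMSW}. Suppose that $X$ is compact, that $\diam(X)<D$, and that $\alpha$ and $\beta$ are both fully supported and satisfy the $\Lambda$-Bishop-Gromov condition (Definition~\ref{def:bg}). Then, with $\psi\coloneqq\min(1,(\eps/D)^\Lambda)$,
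\begin{equation}\label{eq:old}
\sup_{x\in X}\dW1\big(\me_\alpha(x),\me_\beta(x)\big)\le(1+2\eps)\Big(\frac t\psi+\Big(1+\frac t\eps\Big)^\Lambda-1\Big),\qquad t\coloneqq\sqrt{\dW1(\alpha,\beta)}.
\end{equation}
This estimate has four limitations. It is only $\frac12$-H\"older. Its constant grows like $(D/\eps)^\Lambda$ as the neighborhoods shrink. It excludes empirical measures, which violate the Bishop-Gromov condition. Finally, it covers one application of WT, whereas the algorithms are iterative.

We address all four. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:dist}) implies that if $\alpha$ satisfies the $\Lambda$-Bishop-Gromov condition and $\beta$ is \emph{any} probability measure, then the transformed spaces satisfy
\[
\dgw p\big(\WT(\alpha),\WT(\beta)\big)\le 98\,\Lambda\,2^{\Lambda/p}\,\dW p(\alpha,\beta)\qquad\text{for all }\eps>0,\ p\in[1,\infty].
\]
The factor $\Lambda2^{\Lambda/p}$ has the correct order (Theorem~\ref{thm:constant}). The reason for the linear rate is as follows. A small displacement of mass can have a large effect on $\me_\alpha(x)$, but only if it crosses the sphere of radius $\eps$ around $x$, and this happens for few centers $x$. At the worst center the square root in \eqref{eq:old} is unavoidable, and there we determine the optimal bound up to an absolute factor (Proposition~\ref{prop:pointwise}). Table~\ref{tab} summarizes the results.

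\begin{table}[htb]
\caption{\textbf{Comparison of stability bounds.} Here $w_p\coloneqq\dW p(\alpha,\beta)$ is small and absolute constants are omitted. In the first three rows, \cite{JMSW} imposes conditions on both $\alpha$ and $\beta$, whereas we impose them on $\alpha$ only. The last row needs no condition on either measure.}\label{tab}
\centering\small\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
 & \cite{JMSW} & this paper\\\hline\hline
LT-WT and MS, $L^p$ norm & $(1+\eps)(\psi^{-1}+\Lambda/\eps)\sqrt{w_1}$ & $\Lambda2^{\Lambda/p}w_p$\\\hline
LT-WT and MS, uniform norm & $(1+\eps)(\psi^{-1}+\Lambda/\eps)\sqrt{w_1}$ & $\min\big(\sqrt{\Lambda\eps w_1/\psi},\ \Lambda w_\infty\big)$\\\hline
GT, uniform norm & $O(w_\infty^{1/4})$ & $O(w_\infty)$\\\hline
$k$ iterations, random radii & none & $O(w_1\ln^k(1/w_1))$\\\hline
\end{tabular}
\end{table}

\paragraph{Related work.}
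The closest results are those of \cite{JMSW} and of its precursors \cite{MSW,JMW}. If the indicator of a ball is replaced by a positive Lipschitz kernel, a linear bound is proved in \cite[Theorem 27]{JMSW}. McCabe and Perea \cite{MP} recently obtained a linear bound for the tent kernel, with a constant inversely proportional to the smallest local mass. Both arguments need the kernel to be Lipschitz. Our Lemma~\ref{lem:restrict} is the version for general weights of the pointwise estimate in \cite[Theorem 3.4]{MP}. For measures with bounded density, unnormalized local second moments are Lipschitz stable under $\dW\infty$ \cite{DMM}. The Bishop-Gromov condition was used to control the spectra of ball-averaging Laplacians in \cite{BIK}; see \cite{Div} for recent work on the sampled version of that problem.

Several of our tools come from other areas. Bounding the change of an indicator by the indicator of a thin shell, and assuming regularity of only one measure, is the ``rope argument'' in the weak-strong stability estimate of Carrillo, Choi, Hauray and Salem \cite{CCHS} for Euclidean swarming models. Their estimate is for $p=1$, and they note that the argument fails for $p>1$ \cite[Remark 3.1]{CCHS}. In our setting we reach all $p$ through a splitting of Marcinkiewicz type. Integrals of reciprocal ball masses are bounded as in the work of Aldaz on averaging operators \cite{Ald}. Choosing or averaging the radius in order to localize a transport estimate appears in \cite{ADT,GHO}, and telescoping logarithms of volume ratios is familiar from random metric partitions \cite{FRT}.

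\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:instances} describes the transforms. Section~\ref{sec:stability} contains the stability theorems and the statements of their optimality. The longer proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Metric spaces and probability measures}

Throughout, $(X,d_X)$ is a compact metric space, $B_r(x)$ is the closed ball of radius $r$ around $x$, and $\Pp(X)$ is the set of Borel probability measures on $X$. We do not assume that measures have full support. The reference measure is always called $\alpha$, and we write $S\coloneqq\supp(\alpha)$. For $p=\infty$ we read $\frac1p=0$ and $\frac p{p+1}=1$.

\begin{definition}[Bishop-Gromov condition \cite{BIK,JMSW}]\label{def:bg}
We write $\alpha\in\BG(X)$ if $\alpha\in\Pp(X)$ and, for every $x\in S$, the function $r\mapsto\alpha(B_r(x))/r^\Lambda$ is nonincreasing on $(0,\infty)$.
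\end{definition}

These classes increase with $\Lambda$, so we always take $\Lambda\ge1$. Examples with $\Lambda=m$ are the uniform measures on convex bodies in $\R^m$ and on closed $m$-manifolds of nonnegative Ricci curvature. If $\alpha\in\BG(X)$ and $\diam(S)\le D$, comparison with the radius $D$ gives
\begin{equation}\label{eq:lower}
\alpha(B_r(x))\ge\min\big(1,(r/D)^\Lambda\big)\qquad\text{for }x\in S,\ r>0.
\end{equation}

\subsection{Optimal transport concepts}

For $p\in[1,\infty]$, the $\ell^p$-Wasserstein distance $\dW p(\alpha,\beta)$ is the minimum of $\norm{d_X}_{L^p(\pi)}$ over the set $\mathcal C(\alpha,\beta)$ of couplings. The space $W_1(X)\coloneqq(\Pp(X),\dW1)$ is compact. By Kantorovich duality, $\dW1(\alpha,\beta)$ is the supremum of $\int f\,d\alpha-\int f\,d\beta$ over all $1$-Lipschitz $f$ \cite[Chapter 6]{Vil}. In particular, for $X\subseteq\R^m$ the map $\mean:W_1(X)\to\R^m$ is $1$-Lipschitz.

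The \emph{Gromov-Wasserstein distance} \cite{Mem} between $\mathcal X=(X,d_X,\alpha)$ and $\mathcal Y=(Y,d_Y,\beta)$, normalized as in \cite{JMSW}, is
\[
\dgw p(\mathcal X,\mathcal Y)\coloneqq\inf_{\pi\in\mathcal C(\alpha,\beta)}\norm{d_X-d_Y}_{L^p(\pi\otimes\pi)}.
\]
It is at least the difference of the mean distances $\iint d_X\,d\alpha\,d\alpha$ and $\iint d_Y\,d\beta\,d\beta$. When $(Y,d_Y)=(X,d_X)$, it is at most $2\dW p(\alpha,\beta)$ by the triangle inequality.

The \emph{Bures distance} between positive semi-definite matrices is $\dcov(A,B)\coloneqq\dW2(\mathcal N(0,A),\mathcal N(0,B))$. Gelbrich's inequality \cite{Gel} implies that probability measures $\mu,\nu$ on $\R^m$ with covariance matrices $\Sigma_\mu,\Sigma_\nu$ satisfy
\begin{equation}\label{eq:gelbrich}
\dcov(\Sigma_\mu,\Sigma_\nu)\le\dW2(\mu,\nu).
\end{equation}

\section{Instances of the Wasserstein Transform}\label{sec:instances}

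The transforms below are those of \cite{JMSW}, extended to measures without full support.

\paragraph{Local truncation.}
For $\alpha\in\Pp(X)$ and $\eps>0$, let
\[
\me_\alpha(x)\coloneqq\frac{\alpha|_{B_\eps(x)}}{\alpha(B_\eps(x))},\qquad
\de_\alpha(x,x')\coloneqq\dW1\big(\me_\alpha(x),\me_\alpha(x')\big),\qquad
\WT(\alpha)\coloneqq\big(X,\de_\alpha,\alpha\big).
\]
If $\alpha(B_\eps(x))=0$, we set $\me_\alpha(x)\coloneqq\delta_x$. For continuous $f\ge0$, the integral $\int_{B_\eps(x)}f\,d\alpha$ is upper semicontinuous in $(\eps,\alpha,x)$. Hence $\me_\alpha(x)$ is a Borel function of $(\eps,\alpha,x)$, and
\[
T_\eps\alpha\coloneqq\big(\me_\alpha\big)_\#\alpha\in\Pp(W_1(X))
\]
is a Borel function of $(\eps,\alpha)$. The map $\me_\alpha$ preserves distances and measures from $\WT(\alpha)$ to $(\Pp(X),\dW1,T_\eps\alpha)$, and we identify these two spaces.

\begin{remark}[Iteration]\label{rem:iterate}
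Let $X_0\coloneqq X$ and $X_{j+1}\coloneqq W_1(X_j)$. Applying LT-WT successively with radii $r_1,\dots,r_k$ produces the measure $T_{r_k}\cdots T_{r_1}\alpha$ on the compact space $X_k$. Since $X_k$ does not depend on $\alpha$, the outputs for different inputs can be compared in the Wasserstein distance.
\end{remark}

\paragraph{Mean shift.}
For $X\subseteq\R^m$, MS sends $x$ to $\mu^{(\eps)}_\alpha(x)\coloneqq\mean(\me_\alpha(x))$. The updated data set is $M_\eps\alpha\coloneqq\mean_\#T_\eps\alpha$, a measure on the convex hull of $X$.

\paragraph{The Gaussian Transform.}
For $X\subseteq\R^m$ and $\lambda\ge0$, let $\Sigma^{(\eps)}_\alpha(x)$ be the covariance matrix of $\me_\alpha(x)$. The GT distance is
\[
\dg_\alpha(x,x')\coloneqq\dW2\Big(\mathcal N\big(x,\lambda\Sigma^{(\eps)}_\alpha(x)\big),\,\mathcal N\big(x',\lambda\Sigma^{(\eps)}_\alpha(x')\big)\Big).
\]

\section{Stability theorems}\label{sec:stability}

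\subsection{Local truncation}

The main theorem allows the measure and the center of the ball to move at the same time.

\begin{theorem}[Lipschitz stability of local truncations]\label{thm:main}
Let $\alpha\in\BG(X)$, $\beta\in\Pp(X)$, $\eps>0$ and $p\in[1,\infty]$. There is a Borel function $G:S\to[0,2\eps]$ such that
\begin{equation}\label{eq:main}
\dW1\big(\me_\alpha(x),\me_\beta(y)\big)\le14\Lambda\,d_X(x,y)+G(x)\qquad\text{for all }x\in S,\ y\in X,
\end{equation}
and
\begin{align}
\norm G_{L^p(\alpha)}&\le35\,\Lambda\,2^{\Lambda/p}\,\dW p(\alpha,\beta),\label{eq:Lp}\\
G(x)&\le18\,\eps\left(\frac{\Lambda\,\dW p(\alpha,\beta)}{\eps\,\alpha(B_\eps(x))^{1/p}}\right)^{\frac p{p+1}}\qquad\text{for all }x\in S.\label{eq:pt}
\end{align}
\end{theorem}

\begin{corollary}[Stability of LT-WT]\label{cor:dist}
Under the same assumptions,
\begin{gather}
\dgw p\big(\WT(\alpha),\WT(\beta)\big)\le2\,\dW p(T_\eps\alpha,T_\eps\beta)\le98\,\Lambda\,2^{\Lambda/p}\,\dW p(\alpha,\beta),\label{eq:gw}\\
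\norm{\de_\alpha-\de_\beta}_{L^p(\alpha\otimes\alpha)}\le70\,\Lambda\,2^{\Lambda/p}\,\dW p(\alpha,\beta).\label{eq:distLp}
\end{gather}
If $\diam(S)\le D$ and $\psi=\min(1,(\eps/D)^\Lambda)$, then also
\begin{equation}\label{eq:sup}
\sup_{S\times S}\big|\de_\alpha-\de_\beta\big|\le36\min\left(\Lambda\,\dW\infty(\alpha,\beta),\ \sqrt{\Lambda\,\eps\,\dW1(\alpha,\beta)/\psi}\right).
\end{equation}
\end{corollary}

\begin{proof}
Push an optimal coupling of $\alpha$ and $\beta$ forward by $\me_\alpha\times\me_\beta$. By \eqref{eq:main} and \eqref{eq:Lp}, the resulting coupling of $T_\eps\alpha$ and $T_\eps\beta$ has $\ell^p$-cost at most $49\Lambda2^{\Lambda/p}\dW p(\alpha,\beta)$. This gives \eqref{eq:gw}. The triangle inequality and \eqref{eq:main} with $y=x$ give $|\de_\alpha(x,x')-\de_\beta(x,x')|\le G(x)+G(x')$ on $S\times S$. Now \eqref{eq:distLp} follows from \eqref{eq:Lp}, and \eqref{eq:sup} follows from \eqref{eq:lower} and \eqref{eq:pt} with $p=\infty$ and $p=1$.
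\end{proof}

\begin{remark}[Comparison with \eqref{eq:old}]
The right-hand side of \eqref{eq:old} is at least $(2\eps/\psi+2\Lambda)t\ge4\sqrt{\Lambda\eps/\psi}\,t$, while \eqref{eq:pt} gives $18\sqrt{\Lambda\eps/\psi}\,t$. So Theorem~\ref{thm:main} contains \eqref{eq:old} up to an absolute factor, and it replaces $\psi^{-1}$ by $\psi^{-1/2}$.
\end{remark}

\begin{remark}[Perturbing the metric]
Sturm's distance $\mathbb D_p$ \cite{Stu} between compact metric measure spaces is the infimum of $\dW p$ over isometric embeddings of their supports into a common space. The Bishop-Gromov condition is unaffected by such embeddings. Hence \eqref{eq:gw} gives $\mathbb D_p(\WT(\mathcal X),\WT(\mathcal Y))\le49\Lambda2^{\Lambda/p}\,\mathbb D_p(\mathcal X,\mathcal Y)$ for any two such spaces, provided one of them satisfies the condition.
\end{remark}

The sampling results of \cite{JMSW} are restricted to positive Lipschitz kernels. Since $\beta$ is arbitrary in Theorem~\ref{thm:main}, we obtain one for local truncation, and it is uniform in the radius.

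\begin{corollary}[Sampling convergence]
Let $\alpha\in\BG(X)$, $1\le p<\Lambda/2$ and $D=\diam(S)$. Let $\alpha_n$ be the empirical measure of $n$ independent samples from $\alpha$. Then, for every $\eps>0$,
\[
\E\,\dgw p\big(\WT(\alpha),\WT(\alpha_n)\big)\le C(\Lambda,p)\,D\,n^{-1/\Lambda}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:lower} and a packing argument, $S$ is covered by at most $(2D/r)^\Lambda$ balls of radius $r$ for each $r\le D$. On a space of diameter $D$ with this property and with $\Lambda>2p$, every probability measure satisfies $\E\,\dW p(\alpha,\alpha_n)\le C'(\Lambda,p)Dn^{-1/\Lambda}$ \cite{BL}. Apply \eqref{eq:gw}.
\end{proof}

The same method treats the tent kernel $K(x,u)\coloneqq(1-d_X(x,u)/\eps)_+$ of \cite{MP}. Let $m^K_\alpha(x)$ be the normalization of $K(x,\cdot)\,\alpha$, or $\delta_x$ if that measure vanishes. Combined with \eqref{eq:lower}, the uniform $\dW1$ bound of \cite{MP} has a constant of order $\Lambda/\psi$. The dependence on $\psi$ disappears when input and output are measured with the same exponent.

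\begin{proposition}[Tent kernel]\label{prop:tent}
Under the assumptions of Theorem~\ref{thm:main}, the function $x\mapsto\dW1(m^K_\alpha(x),m^K_\beta(x))$ has $L^p(\alpha)$ norm at most $35\Lambda2^{\Lambda/p}\dW p(\alpha,\beta)$.
\end{proposition}

\subsection{Optimality}

Both bounds in Theorem~\ref{thm:main} are optimal, even within the smaller class of pairs considered in \cite{JMSW}.

\begin{theorem}[Optimality of the Lipschitz constant]\label{thm:constant}
There are absolute constants $c,\Lambda_0>0$ with the following property. For all $\Lambda\ge\Lambda_0$ and $\eps>0$, there are a compact metric space $X$ and distinct, fully supported $\alpha,\beta\in\BG(X)$ such that, for every $p\in[1,\infty]$,
\[
\min\Big(\dgw p\big(\WT(\alpha),\WT(\beta)\big),\ \norm{\de_\alpha-\de_\beta}_{L^p(\alpha\otimes\alpha)}\Big)\ge c\,\Lambda\,2^{\Lambda/p}\,\dW p(\alpha,\beta).
\]
\end{theorem}

\begin{proposition}[Optimality of the pointwise bound]\label{prop:pointwise}
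Let $\Lambda\ge3$, $\eps>0$ and $v,\tau\in(0,\frac12]$. There are an interval $X\supseteq[-\eps,\eps]$ and fully supported $\alpha,\beta\in\BG(X)$, with $X$ and $\alpha$ independent of $\tau$, such that $\alpha(B_\eps(0))=v$,
\[
\left(\frac{\Lambda\,\dW p(\alpha,\beta)}{\eps\,v^{1/p}}\right)^{\frac p{p+1}}\le12\,\tau\qquad\text{for every }p\in[1,\infty],
\]
and
\[
\dW1\big(\me_\alpha(0),\me_\beta(0)\big)\ge\big|\mu^{(\eps)}_\alpha(0)-\mu^{(\eps)}_\beta(0)\big|=\big|\de_\alpha(0,-\eps)-\de_\beta(0,-\eps)\big|\ge\frac{\eps\tau}8.
\]
\end{proposition}

Letting $\tau\to0$ shows that the exponent $\frac p{p+1}$ in \eqref{eq:pt} cannot be raised. In particular, no bound that is linear in $\dW1$ holds in the uniform norm.

\subsection{Mean shift}

Since the mean is $1$-Lipschitz on $W_1(X)$, Theorem~\ref{thm:main} and \eqref{eq:gw} give the following strengthening of \cite[Theorem 39]{JMSW}.

\begin{corollary}[Stability of MS]
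In the setting of Theorem~\ref{thm:main}, let $X\subseteq\R^m$. Then $\|\mu^{(\eps)}_\alpha(x)-\mu^{(\eps)}_\beta(x)\|\le G(x)$ for all $x\in S$, and
\[
\dW p(M_\eps\alpha,M_\eps\beta)\le49\,\Lambda\,2^{\Lambda/p}\,\dW p(\alpha,\beta).
\]
\end{corollary}

\subsection{Gaussian Transform}

When both measures satisfy the Bishop-Gromov condition and have bounded densities, \cite[Theorem 40]{JMSW} bounds $\|\dg_\alpha-\dg_\beta\|_\infty$ by a quantity of order $\dW\infty(\alpha,\beta)^{1/4}$. We obtain the exponent $1$ in the same norm, with these assumptions on $\alpha$ alone. Below, $\mathcal L_m$ is Lebesgue measure and $\omega_{m-1}$ is the volume of the unit ball in $\R^{m-1}$, with $\omega_0=1$.

\begin{theorem}[Stability of GT]\label{thm:gt}
Let $X\subseteq\R^m$, $\alpha\in\BG(X)$, $\beta\in\Pp(X)$ and $p\in[1,\infty]$.
\begin{enumerate}
\item If $\sigma>0$ and $\Sigma^{(\eps)}_\alpha(x)\succeq\sigma^2I_m$ for all $x\in S$, then
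\[
\norm{\dg_\alpha-\dg_\beta}_{L^p(\alpha\otimes\alpha)}\le280\,\sqrt\lambda\,\frac\eps\sigma\,\Lambda\,2^{\Lambda/p}\,\dW p(\alpha,\beta).
\]
\item If $\alpha\le c\,\mathcal L_m$, then item 1 applies with $\sigma=\psi/(\sqrt{12}\,c\,\omega_{m-1}\eps^{m-1})$, where $\psi$ is as in Corollary~\ref{cor:dist}.
\item With no assumption on covariances or densities,
\[
\norm{\dg_\alpha-\dg_\beta}_{L^{2p}(\alpha\otimes\alpha)}\le2\sqrt{70\,\lambda\,\eps\,\Lambda\,2^{\Lambda/p}\,\dW p(\alpha,\beta)}.
\]
\end{enumerate}
For $p=\infty$, the bounds hold at every point of $S\times S$.
\end{theorem}

\subsection{Iterated transforms of arbitrary measures}

Theorem~\ref{thm:main} cannot be applied repeatedly, because LT-WT does not preserve the Bishop-Gromov condition. Under that condition, spheres of positive radius centered in the support are null, so there are no atoms unless the support is one point. But for the uniform measure on $[0,3\eps/2]$, LT-WT collapses the middle third to an atom.

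Nor can the condition simply be dropped. LT-WT collapses $\frac12(\delta_0+\delta_\eps)$ to a point, yet it leaves $\frac12(\delta_0+\delta_{\eps+t})$ unchanged for every $t>0$.

Both difficulties disappear if the radius is random. Let $N(X,\eps)<\infty$ be the least $N$ such that every ball of radius $3\eps$ in $X$ is covered by $N$ sets of diameter at most $\eps/2$. For $X\subseteq\R^m$, comparing volumes gives $N(X,\eps)\le25^m$.

\begin{theorem}[Stability of iterated LT-WT and MS]\label{thm:iter}
Let $\alpha,\beta\in\Pp(X)$ be arbitrary, with $w\coloneqq\dW1(\alpha,\beta)>0$. Let $r_1,\dots,r_k$ be independent and uniformly distributed on $[\eps,2\eps]$. Then, with $X_j$ as in Remark~\ref{rem:iterate},
\[
\E\,\dW1\big(T_{r_k}\cdots T_{r_1}\alpha,\ T_{r_k}\cdots T_{r_1}\beta\big)\le w\prod_{j=0}^{k-1}\Big(70\,N(X_j,\eps)+30\ln\Big(1+\frac\eps w\Big)\Big).
\]
If $X\subseteq\R^m$, then
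\[
\E\,\dW1\big(M_{r_k}\cdots M_{r_1}\alpha,\ M_{r_k}\cdots M_{r_1}\beta\big)\le w\,\Big(70\cdot25^m+30\ln\Big(1+\frac\eps w\Big)\Big)^k.
\]
\end{theorem}

Twice the first bound controls the expected $\dgw1$ distance between the outputs. The numbers $N(X_j,\eps)$ do not depend on the measures, but they may grow very quickly with $j$, and we do not claim that the dependence on $k$ is optimal. A logarithm is needed already for $k=1$.

\begin{proposition}[Necessity of the logarithm]\label{prop:log}
Let $X=[-2,2]$ and let $r$ be uniform on $[1,2]$. There are $\alpha,\beta\in\Pp(X)$ with $w=\dW1(\alpha,\beta)>0$ arbitrarily small and
\[
\E\,\dW1(T_r\alpha,T_r\beta)\ge\E\,\dW1(M_r\alpha,M_r\beta)\ge\tfrac14\,w\ln(1/w).
\]
\end{proposition}

\section{Relegated proofs}\label{sec:proofs}

We start with two lemmas. The first localizes a coupling. Its bound does not involve the local mass of $\beta$, which is why $\beta$ can be arbitrary.

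\begin{lemma}[cf.\ {\cite[Theorem 3.4]{MP}}]\label{lem:restrict}
Let $\alpha,\beta\in\Pp(X)$ and $\pi\in\mathcal C(\alpha,\beta)$. Let $\chi,\chi':X\to[0,1]$ be Borel functions that vanish outside a closed set $Y$ of diameter at most $\Delta$. Suppose that $\chi\alpha=a\mu$ and $\chi'\beta=b\nu$, where $a>0$, $b\ge0$ and $\mu,\nu\in\Pp(Y)$. Then
\[
a\,\dW1(\mu,\nu)\le\int\Big(\min\big(\chi(u),\chi'(u')\big)\,d_X(u,u')+\Delta\,|\chi(u)-\chi'(u')|\Big)\,\pi(du\times du').
\]
\end{lemma}

\begin{proof}
In Kantorovich duality it suffices to consider $1$-Lipschitz $f$ with $\int f\,d\nu=0$. For such $f$ we have $|f|\le\Delta$ on $Y$ and
\[
a\int f\,d\mu=\int\big(\chi(u)f(u)-\chi'(u')f(u')\big)\,\pi(du\times du').
\]
If $\chi(u)\ge\chi'(u')$, write the integrand as $\chi'(u')(f(u)-f(u'))+(\chi(u)-\chi'(u'))f(u)$. The last term vanishes unless $u\in Y$, so the integrand obeys the claimed bound. The other case is symmetric.
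\end{proof}

For the next lemma and the two proofs after it, we fix $\alpha\in\BG(X)$ and $\eps>0$, and we let
\[
\rho\coloneqq\frac\eps{2\Lambda},\qquad V(x)\coloneqq\alpha(B_\eps(x)),\qquad A_t(x)\coloneqq\{u\in X:\ |d_X(x,u)-\eps|\le t\}.
\]

\begin{lemma}\label{lem:shell}
For $u\in S$, $z\in X$ and $0\le t\le2\rho$,
\[
\text{\rm(i)}\ \ \alpha(A_t(u))\le\frac{e\Lambda t}\eps V(u),\qquad
\text{\rm(ii)}\ \int_{B_{\eps+\rho}(z)}\frac{d\alpha}V\le\sqrt e\,2^\Lambda,\qquad
\text{\rm(iii)}\ \int_{A_t(u)}\frac{d\alpha}V\le e^{3/2}\,2^\Lambda\frac{\Lambda t}\eps.
\]
\end{lemma}

\begin{proof}
Let $\tau\coloneqq t/\eps\le1/\Lambda$. The closed ball of radius $\eps+t$ around $u$ has mass at most $(1+\tau)^\Lambda V(u)$. By a limit over smaller radii, the open ball of radius $\eps-t$ has mass at least $(1-\tau)^\Lambda V(u)$. Since $(1+\tau)^\Lambda\le e^{\Lambda\tau}\le1+(e-1)\Lambda\tau$ and $(1-\tau)^\Lambda\ge1-\Lambda\tau$, we get (i).

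For $x\in S$ we have
\[
\alpha(B_{2\eps+2\rho}(x))\le(2+1/\Lambda)^\Lambda V(x)\le\sqrt e\,2^\Lambda V(x).
\]
If $x\in B_{\eps+\rho}(z)$, the ball on the left contains $B_{\eps+\rho}(z)$, and (ii) follows. If $x\in A_t(u)$, it contains $B_\eps(u)$. Thus $1/V(x)\le\sqrt e\,2^\Lambda/V(u)$, and (iii) follows from (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $w\coloneqq\dW p(\alpha,\beta)$, let $\pi$ be an optimal coupling, and write $h=h(u,u')\coloneqq d_X(u,u')$. For $x\in S$ define
\[
g(x;u,u')\coloneqq
\begin{cases}
h\,\one_{B_\eps(x)}(u)+\frac52\eps\,\one_{A_{2h}(x)}(u),&h\le\rho,\\[2pt]
\frac52\eps\,\one\big[\min(d_X(x,u),d_X(x,u'))\le\eps+\rho\big],&h>\rho,
\end{cases}
\]
and
\[
G(x)\coloneqq\min\Big(2\eps,\ \frac1{V(x)}\int g(x;\cdot)\,d\pi\Big).
\]

\emph{Step 1: proof of \eqref{eq:main}.}
Let $s\coloneqq d_X(x,y)$ and denote the left-hand side of \eqref{eq:main} by $E$. The set $Y\coloneqq B_\eps(x)\cup B_\eps(y)$ has diameter at most $2\eps+s$, so $E\le2\eps+s$. If $s>\rho$, this is at most $5\Lambda s$ and we are done.

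Suppose that $s\le\rho$. Apply Lemma~\ref{lem:restrict} with $\chi=\one_{B_\eps(x)}$, $\chi'=\one_{B_\eps(y)}$ and $\Delta=\frac52\eps$. We claim that its integrand is at most $g(x;u,u')+\frac52\eps\,\one_{A_{2s}(x)}(u)$. The integrand never exceeds $\Delta$, and it vanishes unless $u$ or $u'$ lies in $B_{\eps+\rho}(x)$. This settles the case $h>\rho$. If $\chi(u)\ne\chi'(u')$, then $\eps$ lies between $d_X(x,u)$ and $d_X(y,u')$, so
\begin{equation}\label{eq:rope}
|d_X(x,u)-\eps|\le s+h\le\max(2s,2h).
\end{equation}
This settles the case $h\le\rho$. By Lemma~\ref{lem:shell}(i),
\[
E\le\frac1{V(x)}\int g(x;\cdot)\,d\pi+5e\Lambda s.
\]
Together with $E\le2\eps+s$ and $5e<14$, this proves \eqref{eq:main}.

\emph{Step 2: short moves are harmless at every center.}
We claim that
\begin{equation}\label{eq:split}
G(x)\le15\Lambda t+\frac1{V(x)}\int_{\{h>t\}}g(x;\cdot)\,d\pi\qquad\text{for all }x\in S,\ t\ge0.
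\end{equation}
For $t>\rho$ this follows from $G\le2\eps=4\Lambda\rho$. For $t\le\rho$, Lemma~\ref{lem:shell}(i) gives
\[
\int_{\{h\le t\}}g(x;\cdot)\,d\pi\le tV(x)+\tfrac52\eps\,\alpha(A_{2t}(x))\le(1+5e\Lambda)\,tV(x)\le15\Lambda tV(x).
\]

\emph{Step 3: every move is harmless on average over the centers.}
We claim that
\begin{equation}\label{eq:avg}
\int\frac{g(x;u,u')}{V(x)}\,\alpha(dx)\le24\,\Lambda\,2^\Lambda\,h\qquad\text{for all }u\in S,\ u'\in X.
\end{equation}
Note that $u\in A_t(x)$ if and only if $x\in A_t(u)$. If $h\le\rho$, parts (ii) and (iii) of Lemma~\ref{lem:shell} bound the integral by $2^\Lambda h\,(\sqrt e+5e^{3/2}\Lambda)$. The term $\sqrt e$ can be replaced by $1$, because $V(u)\le\alpha(B_{2\eps}(x))\le2^\Lambda V(x)$ for $x\in S\cap B_\eps(u)$. As $5e^{3/2}<23$, the claim follows in this case. If $h>\rho$, part (ii) applied at $u$ and at $u'$ bounds the integral by $5\eps\sqrt e\,2^\Lambda=10\sqrt e\,\Lambda2^\Lambda\rho\le17\Lambda2^\Lambda h$.

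\emph{Step 4: proof of \eqref{eq:Lp}.}
If $p=\infty$ or $w=0$, take $t=w$ in \eqref{eq:split}. Then $G\le15\Lambda w$ on all of $S$, which proves both \eqref{eq:Lp} and \eqref{eq:pt}. From now on let $p<\infty$ and $w>0$. Put $H\coloneqq G/(24\Lambda)$. By \eqref{eq:split}, \eqref{eq:avg} and Tonelli's theorem,
\[
\int(H-t)_+\,d\alpha\le2^\Lambda\int_{\{h>t\}}h\,d\pi\qquad\text{for all }t\ge0.
\]
If $p=1$, set $t=0$. If $p>1$, multiply by $p(p-1)t^{p-2}$ and integrate over $t\in(0,\infty)$. In both cases
\[
\int H^p\,d\alpha\le p\,2^\Lambda\int h^p\,d\pi=p\,2^\Lambda w^p.
\]
Since $24\,p^{1/p}\le24\,e^{1/e}<35$, we obtain \eqref{eq:Lp}.

\emph{Step 5: proof of \eqref{eq:pt}.}
We have $g\le3\eps$ and $\pi(h>t)\le(w/t)^p$, so \eqref{eq:split} gives
\[
G(x)\le15\Lambda t+\frac{3\eps\,w^p}{t^p\,V(x)}.
\]
Let $\eta\coloneqq\Lambda w/(\eps V(x)^{1/p})$ and choose $t=\frac\eps\Lambda\,\eta^{p/(p+1)}$. The right-hand side becomes $18\eps\,\eta^{p/(p+1)}$.
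\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tent}]
For $x\in S$, apply Lemma~\ref{lem:restrict} with $\chi=\chi'=K(x,\cdot)$, $Y=B_\eps(x)$ and $\Delta=2\eps$. Here
\[
a=\frac1\eps\int_0^\eps\alpha(B_r(x))\,dr\ge\frac{V(x)}{\Lambda+1}\ge\frac{V(x)}{2\Lambda}.
\]
Since $K(x,\cdot)$ is $\frac1\eps$-Lipschitz, we get $\dW1(m^K_\alpha(x),m^K_\beta(x))\le G(x)$, where $G$ is defined as above from
\[
g(x;u,u')\coloneqq6\Lambda h\,\one\big[\min(d_X(x,u),d_X(x,u'))\le\eps\big].
\]
For $t\le\rho$ we have $\int_{\{h\le t\}}g\,d\pi\le6\Lambda t\,\alpha(B_{\eps+\rho}(x))\le6\sqrt e\,\Lambda tV(x)$, so \eqref{eq:split} holds. Lemma~\ref{lem:shell}(ii) gives \eqref{eq:avg}, because $12\sqrt e<24$. The proof of \eqref{eq:Lp} in Step 4 uses only these two inequalities.
\end{proof}

In the next two proofs we verify the Bishop-Gromov condition by differentiation. For a Lipschitz function $U$ on $(0,\infty)$, the ratio $U(r)/r^\Lambda$ is nonincreasing as soon as $\mathcal D_\Lambda U\coloneqq\Lambda U-rU'\ge0$ almost everywhere.

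\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Let $\ell\coloneqq\Lambda-2$ be large. By rescaling the metric, it suffices to treat $\eps\coloneqq3^{1/\ell}$. We build a space in which a set of mass about $2^{-\ell}$ makes up a fixed fraction of many $\eps$-balls and lies within about $1/\ell$ of their boundaries.

\emph{The space.}
Let $P\coloneqq\R/2\mathbb Z$, with its arc distance $\theta\in[0,1]$ and its uniform probability measure $\xi$. Under $\xi$, each function $\theta(x,\cdot)$ is uniform on $[0,1]$. Let $Q\coloneqq[1,2]$, and define
\[
F(r)\coloneqq\frac{r^\ell+5r}{2^\ell+10}\quad(0\le r\le2),\qquad a(x)\coloneqq\frac{2\,\theta(x,0)}\ell\quad(x\in P).
\]
On $X\coloneqq P\sqcup Q$ set, for $x,x'\in P$ and $z,z'\in Q$,
\[
d_X(x,x')\coloneqq F^{-1}(\theta(x,x')),\qquad d_X(z,z')\coloneqq|z-z'|,\qquad d_X(x,z)\coloneqq z+a(x).
\]
The function $F^{-1}$ is increasing and concave, with $F^{-1}(0)=0$ and $F^{-1}(1)=2$. So $d_X$ is a metric on $P$, and $2\theta\le d_X\le2$ there. The mixed triangle inequalities hold because $z+a(x)$ is at least $1$ and is $1$-Lipschitz in each variable, while $P$ and $Q$ have diameter at most $2$. Thus $X$ is a compact metric space of diameter at most $3$.

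\emph{The measures.}
Let $Z\coloneqq2^\ell-1$ and $f_0(z)\coloneqq\ell z^{\ell-1}/Z$ on $Q$. Let $f_1$ equal $\frac12f_0$ on $[1,3^{1/\ell}]$, $\frac32f_0$ on $(3^{1/\ell},5^{1/\ell}]$, and $f_0$ elsewhere. Each of these two intervals has $f_0$-mass $2/Z$, so $f_0$ and $f_1$ are the densities of probability measures $\nu_0$ and $\nu_1$. Their distribution functions satisfy $H_0(z)=(z^\ell-1)/Z$ on $Q$ and $H_0-1/Z\le H_1\le H_0$, with $H_1=H_0$ beyond $5^{1/\ell}$. Consequently, for $i=0,1$ and $z\in Q$,
\begin{equation}\label{eq:density}
zf_i(z)\le\frac{\ell\,(z^\ell+5/2)}Z\le\ell\Big(H_i(z)+\frac9{2Z}\Big).
\end{equation}
Let $\alpha_i\coloneqq\frac12(\xi+\nu_i)$. These measures are fully supported, and we take $\alpha=\alpha_0$ and $\beta=\alpha_1$. One passes from $\alpha_0$ to $\alpha_1$ by moving a mass $1/(2Z)\le2^{-\ell}$ over a distance at most $5^{1/\ell}-1\le2/\ell$. Therefore
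\begin{equation}\label{eq:small}
\dW p(\alpha_0,\alpha_1)\le\frac2\ell\,2^{-\ell/p}\le\frac{16}{\Lambda\,2^{\Lambda/p}}\qquad\text{for all }p\in[1,\infty].
\end{equation}

\emph{The Bishop-Gromov condition at $x\in P$.}
Here $2\alpha_i(B_r(x))=U_1(r)+U_2(r)$, where $U_1(r)=F(\min(r,2))$ and $U_2(r)=H_i(r-a(x))$. Direct computation gives $\mathcal D_\Lambda U_1\ge0$ a.e., and
\[
\mathcal D_\Lambda U_1\ge\frac{5(\ell+1)}{2^\ell+10}\qquad\text{for a.e. }r>1.
\]
If $z\coloneqq r-a(x)\notin[1,2]$, then $\mathcal D_\Lambda U_2\ge0$. If $z\in(1,2)$, then $1<r\le z\Lambda/\ell$, and \eqref{eq:density} gives $\mathcal D_\Lambda U_2\ge-9\Lambda/(2Z)$. For large $\ell$ the sum is nonnegative.

\emph{The Bishop-Gromov condition at $z\in Q$.}
Here $2\alpha_i(B_r(z))=U(r)$, where $U(r)=\nu_i([z-r,z+r])+\xi(a\le r-z)$. For $r>1$ the first term equals $1$. Since $a$ is uniform on $[0,2/\ell]$, we then have $rU'\le(2+2/\ell)\,\ell/2\le\Lambda\le\Lambda U$.

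For $r<1$ the second term vanishes, and we treat the two endpoints of $[z-r,z+r]$ separately. An endpoint outside $Q$ contributes nothing to $U'$.
\begin{itemize}
\item If $z-r>1$, then $rf_i(z-r)\le3\nu_i([z-r,z])$, because $f_0$ is increasing and $\frac12f_0\le f_i\le\frac32f_0$.
\item If $b\coloneqq z+r\le5^{1/\ell}$, then $rf_i(b)\le15\nu_i([z,b])$, because $f_i$ varies by a factor of at most $15$ on $[1,5^{1/\ell}]$.
\item If $5^{1/\ell}<b<2$, then $rf_i(b)=\ell b^{\ell-1}(b-z)/Z\le\ell\,(H_0(b)-H_0(z))\le\ell\,\nu_i([z,b])$.
\end{itemize}
So $rU'\le\Lambda U$ once $\ell\ge15$. This proves that $\alpha_0,\alpha_1\in\BG(X)$.

\emph{The transformed distances.}
For $x\in P$ let
\[
q_i(x)\coloneqq\me_{\alpha_i}(x)(Q)=\frac{H_i(\eps-a(x))}{F(\eps)+H_i(\eps-a(x))},\qquad\bar q_i\coloneqq\int q_i\,d\xi.
\]
As $\ell\to\infty$ we have $2^\ell F(\eps)\to8$ and $2^\ell H_0(\eps-a(x))\to\kappa(\theta(x,0))$, where $\kappa(t)\coloneqq(3e^{-2t}-1)_+$. Moreover $H_1=\frac12H_0$ on $(-\infty,\eps]$. By dominated convergence,
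\[
\bar q_0-\bar q_1\longrightarrow c_0\coloneqq\int_0^1\Big(\frac{\kappa(t)}{8+\kappa(t)}-\frac{\kappa(t)}{16+\kappa(t)}\Big)dt>0.
\]
In the following two computations, the $o(1)$ terms are uniform as $\ell\to\infty$.
\begin{itemize}
\item Let $x,x'\in P$ satisfy $\theta(x,x')\ge1/\ell$, and let $u\in B_\eps(x)$ and $u'\in B_\eps(x')$. Then $d_X(u,u')=\one_P(u)+\one_P(u')+o(1)$. Indeed, both balls meet $Q$ only inside $[1,\eps]$. If $u,u'\in P$, then $\theta(u,u')\ge1/\ell-2F(\eps)\ge1/(2\ell)$, and $F^{-1}(1/(2\ell))\to2$. Integrating against any coupling gives
\[
\de_{\alpha_i}(x,x')=2-q_i(x)-q_i(x')+o(1).
\]
\item Let $z,z'\in(\eps,2]\subseteq Q$ and $x\in P$. Then $B_\eps(z)=Q$, so $\me_{\alpha_i}(z)=\nu_i$. Since $\dW1(\nu_i,\delta_2)=o(1)$, where $2$ is the right endpoint of $Q$,
\[
\de_{\alpha_i}(z,z')=0,\qquad\de_{\alpha_i}(x,z)=2-q_i(x)+o(1).
\]
\end{itemize}
The remaining pairs have $\alpha_i\otimes\alpha_i$-measure $o(1)$. Hence
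\[
\iint\de_{\alpha_i}\,d\alpha_i\,d\alpha_i=\tfrac14(2-2\bar q_i)+\tfrac12(2-\bar q_i)+o(1)=\tfrac32-\bar q_i+o(1).
\]
The mean distances of the two transformed spaces thus differ by $c_0+o(1)$, and this bounds $\dgw p$ from below for every $p$. The total variation distance between $\alpha_0$ and $\alpha_1$ is $o(1)$, so also $\|\de_{\alpha_0}-\de_{\alpha_1}\|_{L^1(\alpha_0\otimes\alpha_0)}\ge c_0-o(1)$. By \eqref{eq:small}, the theorem holds with $c=c_0/32$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
Let $\ell\coloneqq\Lambda/3\ge1$, $R\coloneqq\eps v^{-1/\ell}$ and $X\coloneqq[-R,R]$. Let $\alpha$ have density $\ell|u|^{\ell-1}/(2R^\ell)$, so that $\alpha(B_\eps(0))=v$. For $0\le x\le R$ and $r<x+R$,
\[
U(r)\coloneqq2R^\ell\alpha(B_r(x))=\min(x+r,R)^\ell-\sgn(x-r)|x-r|^\ell.
\]
Almost everywhere, $\mathcal D_\ell U$ equals $\ell x\big((x+r)^{\ell-1}-|x-r|^{\ell-1}\big)$ if $x+r<R$, and $\ell\big(R^\ell-x|x-r|^{\ell-1}\big)$ if $x+r>R$. Both expressions are nonnegative. For larger $r$ the ball is all of $X$. By symmetry, $\alpha$ satisfies the $\ell$-Bishop-Gromov condition.

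The intervals $I^-\coloneqq(\eps(1-\tau)^{1/\ell},\eps]$ and $I^+\coloneqq(\eps,\eps(1+\tau)^{1/\ell}]$ lie in $X$, and each has $\alpha$-mass $\tau v/2$. Let
\[
\beta\coloneqq\alpha-\tfrac12\alpha|_{I^-}+\tfrac12\alpha|_{I^+}.
\]
Since $\frac12\alpha\le\beta\le\frac32\alpha$, we have $r\frac d{dr}\beta(B_r(x))\le\frac32\ell\,\alpha(B_r(x))\le3\ell\,\beta(B_r(x))$ a.e. So $\beta\in\BG(X)$.

By the mean value theorem, $I^-\cup I^+$ has length at most $4\eps\tau/\ell=12\eps\tau/\Lambda$. Hence $\dW p(\alpha,\beta)\le(12\eps\tau/\Lambda)(\tau v)^{1/p}$, which gives the first assertion.

Next, $\mu^{(\eps)}_\alpha(0)=0$. Since $I^-\subseteq[\eps/2,\eps]$ and $\beta(B_\eps(0))\le v$,
\[
\big|\mu^{(\eps)}_\beta(0)\big|=\frac1{2\beta(B_\eps(0))}\int_{I^-}u\,\alpha(du)\ge\frac{\eps\tau}8.
\]
Finally, for $\gamma\in\{\alpha,\beta\}$ the measure $\me_\gamma(0)$ stochastically dominates $\me_\gamma(-\eps)$, so $\de_\gamma(0,-\eps)=\mu^{(\eps)}_\gamma(0)-\mu^{(\eps)}_\gamma(-\eps)$. As $\alpha$ and $\beta$ agree on $B_\eps(-\eps)$, the claimed equality follows.
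\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gt}]
Fix $x\in S$. Write $\mu\coloneqq\me_\alpha(x)$ and $\nu\coloneqq\me_\beta(x)$, let $A$ and $B$ be their covariance matrices, and let $b(x)\coloneqq\dcov(A,B)$. Theorem~\ref{thm:main} gives $\dW1(\mu,\nu)\le G(x)$. The triangle inequality for $\dW2$ gives
\begin{equation}\label{eq:gttri}
\big|\dg_\alpha(x,x')-\dg_\beta(x,x')\big|\le\sqrt\lambda\,\big(b(x)+b(x')\big).
\end{equation}

\emph{Item 1.}
Let $(U_1,U_1')$ and $(U_2,U_2')$ be independent samples from a $\dW1$-optimal coupling of $\mu$ and $\nu$. The vectors $Y\coloneqq U_1-U_2$ and $Y'\coloneqq U_1'-U_2'$ have length at most $2\eps$. So, in the Frobenius norm,
\[
\norm{A-B}_F=\tfrac12\norm{\E(Y\otimes Y-Y'\otimes Y')}_F\le2\eps\,\E\norm{Y-Y'}\le4\eps\,G(x).
\]
We now use a classical estimate for matrix square roots (cf.\ \cite{HA}). The symmetric matrix $C\coloneqq A^{1/2}-B^{1/2}$ satisfies $A-B=A^{1/2}C+CB^{1/2}$, and therefore
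\[
\norm{A-B}_F\norm C_F\ge\tr\big((A-B)C\big)=\tr(CA^{1/2}C)+\tr(CB^{1/2}C)\ge\sigma\norm C_F^2.
\]
If $\zeta$ is a standard Gaussian vector, the coupling $(A^{1/2}\zeta,B^{1/2}\zeta)$ shows that $b(x)\le\norm C_F$. Thus $b(x)\le4\eps G(x)/\sigma$, and we conclude by \eqref{eq:gttri} and \eqref{eq:Lp}.

\emph{Item 2.}
By \eqref{eq:lower}, $\mu$ has density at most $c/\psi$ on a ball of radius $\eps$. Hence its projection $\zeta$ onto any unit vector has density at most $L\coloneqq c\,\omega_{m-1}\eps^{m-1}/\psi$. So $\mathbb P(|\zeta-\E\zeta|>t)\ge1-2Lt$, and
\[
\mathrm{Var}(\zeta)\ge\int_0^{1/(2L)}2t(1-2Lt)\,dt=\frac1{12L^2}.
\]

\emph{Item 3.}
Both $\mu$ and $\nu$ are supported in $B_\eps(x)$. By \eqref{eq:gelbrich}, $b(x)^2\le\dW2(\mu,\nu)^2\le2\eps\,\dW1(\mu,\nu)\le2\eps\,G(x)$. We conclude again by \eqref{eq:gttri} and \eqref{eq:Lp}.

For $p=\infty$, the bound \eqref{eq:pt} controls $G$ at every point of $S$, which proves the last assertion.
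\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
We first treat $k=1$. Write $N\coloneqq N(X,\eps)$ and $V_r(x)\coloneqq\alpha(B_r(x))$. On a closed set $C$ of diameter at most $\eps/2$ we have $V_{\eps/2}\ge\alpha(C)$, so $\int_Cd\alpha/V_{\eps/2}\le1$. This gives the first of the following two bounds, and the second follows from it by Tonelli's theorem:
\begin{equation}\label{eq:cover}
\sup_{z\in X}\int_{B_{3\eps}(z)}\frac{d\alpha}{V_{\eps/2}}\le N,\qquad\int R\,d\alpha\le N,\quad\text{where }R\coloneqq\frac{V_{3\eps}}{V_{\eps/2}}.
\end{equation}
Let $\pi$ be a $\dW1$-optimal coupling and let $r$ be uniform on $[\eps,2\eps]$. For $x\in S$ and $y\in X$ put $s\coloneqq d_X(x,y)$ and $E_r(x,y)\coloneqq\dW1(m^{(r)}_\alpha(x),m^{(r)}_\beta(y))$. Then $\dW1(T_r\alpha,T_r\beta)\le\int E_r\,d\pi$. If $s>\eps/4$, we simply use $E_r\le4\eps+s\le17s$.

Suppose that $s\le\eps/4$. Apply Lemma~\ref{lem:restrict} to the indicators of $B_r(x)$ and $B_r(y)$ with $\Delta=5\eps$, and use \eqref{eq:rope} with $r$ in place of $\eps$. Since also $E_r\le5\eps$, we obtain $E_r(x,y)\le I_r(x,s)+J_r(x)$, where, with $h=d_X(u,u')$,
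\begin{align*}
I_r(x,s)&\coloneqq5\eps\min\left(1,\ \frac{\alpha\{u:|d_X(x,u)-r|\le2s\}}{V_r(x)}\right),\\
J_r(x)&\coloneqq\frac1{V_{\eps/2}(x)}\int_{\{u\text{ or }u'\in B_{3\eps}(x)\}}\Big(h+5\eps\,\one\big[|d_X(x,u)-r|\le2h\big]\Big)\,\pi(du\times du').
\end{align*}
The indicator in $J_r$ has expectation at most $4h/\eps$. So \eqref{eq:cover}, applied at $u$ and at $u'$, gives
\begin{equation}\label{eq:J}
\E\int J_r\,d\alpha\le2N\int21h\,d\pi=42Nw.
\end{equation}
For all but countably many $r$, the numerator in $I_r$ equals $V_{r+2s}(x)-V_{r-2s}(x)$. Let $L(r)\coloneqq\log_2V_r(x)$, a nondecreasing function of $r$. Since $\min(1,\zeta-1)\le\log_2\zeta$ for $\zeta\ge1$,
\[
\E I_r(x,s)\le5\int_\eps^{2\eps}\big(L(r+2s)-L(r-2s)\big)\,dr=5\Big(\int_{2\eps-2s}^{2\eps+2s}L-\int_{\eps-2s}^{\eps+2s}L\Big)\le20\,s\log_2R(x).
\]
This is at most $30\,s\ln R(x)$. Put $\Gamma\coloneqq1+\eps/w$. From $\ln R\le\ln\Gamma+R/\Gamma$ and \eqref{eq:cover},
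\[
\int_{\{s\le\eps/4\}}s\ln R(x)\,\pi(dx\times dy)\le w\ln\Gamma+\frac{\eps N}{4\Gamma}\le w\ln\Gamma+\frac{Nw}4.
\]
Adding the three contributions,
\[
\E\,\dW1(T_r\alpha,T_r\beta)\le17w+42Nw+30\Big(w\ln\Gamma+\frac{Nw}4\Big)\le w\,(70N+30\ln\Gamma).
\]

For general $k$, let $\phi_j(t)\coloneqq t\,(70N(X_j,\eps)+30\ln(1+\eps/t))$, with $\phi_j(0)=0$. This function is increasing and concave. Let $e_j$ be the expected Wasserstein distance after $j$ steps. Condition on $r_1,\dots,r_j$ and apply the case $k=1$ on $X_j$. Jensen's inequality then gives $e_{j+1}\le\phi_j(e_j)$. Let $b_j$ be the bound claimed for $j$ steps, with $b_0=w$. Since $b_j\ge w$, we have $\phi_j(b_j)\le b_{j+1}$. By induction, $e_j\le b_j$ for all $j$.

For MS, replace $X$ by its convex hull, so that $M_r$ maps $\Pp(X)$ to itself. As $\dW1(M_r\alpha,M_r\beta)\le\dW1(T_r\alpha,T_r\beta)$, the same induction applies with $25^m$ in place of each $N(X_j,\eps)$.
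\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
For an even integer $n\ge2$, let $z_j\coloneqq(-1)^j(1+j/n)$ for $0\le j\le n$, and let
\[
\alpha\coloneqq\eta\Big(\delta_0+\sum_{j=0}^n10^{j+1}\delta_{z_j}\Big),\qquad\beta\coloneqq\alpha+\eta\,(\delta_{1/n}-\delta_0),
\]
where $\eta$ is the normalizing constant. Then $w=\eta/n$, and $\ln(1/w)\sim n\ln10$ as $n\to\infty$.

In any ball that contains some $z_j$, the one of largest index carries more than $\frac9{10}$ of the mass. Suppose that $1+j/n<r<1+(j+1)/n$ for an odd $j$, an event of probability $\frac12$. The point of largest index is then $z_j\le-1$ in $B_r(0)$, and it is $z_{j+1}\ge1$ in $B_r(1/n)$. Hence $\mu^{(r)}_\alpha(0)\le-0.7$ and $\mu^{(r)}_\beta(1/n)\ge0.7$.

Comparing the means of $M_r\alpha$ and $M_r\beta$ gives, in the notation of the previous proof with $\eps=1$,
\[
\dW1(M_r\alpha,M_r\beta)\ge\eta\,\big|\mu^{(r)}_\beta(1/n)-\mu^{(r)}_\alpha(0)\big|-\int E_r(x,x)\,\alpha(dx).
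\]
Since $I_r(x,0)=0$ almost surely, \eqref{eq:J} bounds the expectation of the last integral by $42Nw$, where $N\le25$. Therefore $\E\,\dW1(M_r\alpha,M_r\beta)\ge(0.7\,n-1050)\,w$. As $0.7/\ln10>\frac14$, the claim follows for large $n$.
\end{proof}

\end{document}
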